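# The Democracy Constants of Random Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** The democracy constants of a frame give the largest and the smallest peak amplitude that $\ell_\infty$-norm minimization produces from a signal of unit energy. For random frames, the upper constant is the constant in Kashin's theorem, whose order of magnitude has been known since 1984. We determine its value. At every redundancy, both democracy constants of Haar and Gaussian frames, real or complex, converge to explicit variational expressions. More generally, we identify all coordinate distributions of unit vectors in a random subspace of proportional dimension. This gives the exact parameters of the uncertainty principle for Haar frames and the exact strong threshold of basis pursuit. We also show that the bound on Kashin's constant given by Gordon's escape theorem is not sharp at any redundancy. The proofs apply spin-glass methods to the linear equations that define the subspace.

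## 1. Introduction

Let $\mathbf D\in\mathbb F^{M\times N}$ have rank $M<N$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We study the solutions $\dot{\mathbf x}$ of

$$
(\mathrm P^\varepsilon_\infty)\qquad \text{minimize }\|\mathbf x\|_\infty\quad\text{subject to }\|\mathbf y-\mathbf D\mathbf x\|_2\le\varepsilon .
$$

Studer, Goldstein, Yin and Baraniuk [1] describe their size by the *democracy constants* $K_{\rm l}$ and $K_{\rm u}$, which are the best constants in

$$
\frac{K_{\rm l}}{\sqrt N}(\|\mathbf y\|_2-\varepsilon)\le\|\dot{\mathbf x}\|_\infty\le\frac{K_{\rm u}}{\sqrt N}(\|\mathbf y\|_2-\varepsilon)\qquad\text{for all }\mathbf y\text{ and }0\le\varepsilon\le\|\mathbf y\|_2 . \tag{1}
$$

They bound $K_{\rm u}$ from above through an uncertainty principle, and estimate it from below by simulating random signals. Neither approach gives its value, because $K_{\rm u}$ is the optimum of a nonconvex problem over signals adapted to the frame. This paper computes that optimum for random frames.

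### 1.1 Application Examples

*Peak amplitude and quantization.* The constant $K_{\rm u}$ is the headroom that a transmitter or a quantizer needs in order to accept every signal without clipping [1, 2].

*Sections of the octahedron.* For a Parseval frame, $K_{\rm u}/\sqrt N$ is the Euclidean radius of the section of the unit $\ell_1$-ball by the row space of $\mathbf D$.

*Sparse recovery.* Whether basis pursuit recovers all $k$-sparse vectors depends on the most concentrated vector in the null space of the measurement matrix.

### 1.2 Relevant Prior Art

Kashin [3] proved that $K_{\rm u}$ can stay bounded at any fixed redundancy, and Garnaev and Gluskin [4] found its optimal order. Recent estimates for random sections of general bodies are in [5]. Gordon's escape theorem [6] gives an explicit bound. That theorem is sharp for convex cones [7, 8], but the cone $\{\|\mathbf u\|_1\le r\|\mathbf u\|_2\}$ is not convex.

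Donoho [9] bounded the strong threshold of basis pursuit from below. Stojnic [10] refined Gordon's comparison and developed a hierarchy of "lifted" stationarity equations for random min–max problems. To our knowledge, neither a formula for the limit of $K_{\rm u}$ nor the existence of that limit had been established.

Formulas of the type proved here are predicted by the replica method for orthogonally invariant spin glasses [11] and for the spherical perceptron [12]. Montanari and Zhou [13] conjecture such a formula for projections of Gaussian data.

Our proof adapts the proof of the Parisi formula [14]. It uses Guerra's interpolation [15], the cavity scheme of Aizenman, Sims and Starr [16] on the sphere [17], and Panchenko's ultrametricity theorem [18, 19]. Poissonized interpolation comes from [20], and the use of ultrametricity to bound a nonconvex model comes from Mourrat [21]. Our zero-temperature order parameter is modeled on [22, 23].

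### 1.3 Contributions

We obtain the limits of $K_{\rm l}$ and $K_{\rm u}$ for Haar frames (Theorem 2) and Gaussian frames (Theorem 7). Both follow from a formula for the maximum of a separable function on the unit sphere of a random subspace (Theorem 3). We also determine the set of all coordinate distributions in such a subspace (Theorem 4).

The main step is to treat the subspace as the *kernel* of a Gaussian matrix. Each equation then lowers the free energy by a convex functional of the overlap distribution, essentially the spherical entropy of Crisanti and Sommers [24]. Because of this sign, the inequality $a^{-1}+ab^{-2}\ge2b^{-1}$ is enough to control the interpolation.

### 1.4 Notation

We identify $\mathbb F$ with $\mathbb R^d$, where $d\in\{1,2\}$, and write $\mathbf u\cdot\mathbf v=\Re(\mathbf u^H\mathbf v)$. A standard Gaussian vector has independent $\mathcal N(0,1)$ real coordinates, and $Z$ is standard Gaussian in $\mathbb F$. The sphere $\mathbb S_N=\{\mathbf u\in\mathbb F^N:\|\mathbf u\|_2^2=dN\}$ carries the uniform probability measure $\nu_N$.

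Throughout, $N\to\infty$, $M/N\to\rho\in(0,1)$, and $\alpha=1-\rho$. Random quantities converge in probability unless stated otherwise. Constants $C,c>0$ do not depend on $N$.

### 1.5 Organization of the Paper

Section 2 introduces the frames, and Section 3 defines the variational functional. Section 4 states the results, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Frames and Their Democracy Constants

**Definition 1 (Random frames).** A *Haar frame* consists of $M$ rows of a Haar-distributed orthogonal or unitary $N\times N$ matrix. A *Gaussian frame* is $(dN)^{-1/2}$ times an $M\times N$ standard Gaussian matrix.

A Haar frame is a Parseval frame, meaning that $\mathbf D\mathbf D^H=\mathbf I$. The space $W=\operatorname{range}(\mathbf D^H)$ is then a uniformly distributed $M$-dimensional subspace of $\mathbb F^N$.

**Lemma 1 (Dual form).** *The constants $K_{\rm l}$ and $K_{\rm u}$ are the minimum and the maximum of $\sqrt N\|\mathbf z\|_2/\|\mathbf D^H\mathbf z\|_1$ over $\mathbf z\ne0$.*

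*Proof.* The norm $\|\mathbf y\|_{\mathbf D}=\min\{\|\mathbf x\|_\infty:\mathbf D\mathbf x=\mathbf y\}$ has dual norm $\|\mathbf D^H\mathbf z\|_1$. This proves the claim for $\varepsilon=0$. In general, $\|\dot{\mathbf x}\|_\infty$ is the minimum of $\|\mathbf y'\|_{\mathbf D}$ over $\|\mathbf y'-\mathbf y\|_2\le\varepsilon$. Every such $\mathbf y'$ has $\|\mathbf y'\|_2\ge\|\mathbf y\|_2-\varepsilon$, with equality for one of them. Hence the same constants work for all $\varepsilon$. ∎

## 3. The Variational Functional

**Definition 2 (Profile).** A *profile* is a positive, nonincreasing, concave, piecewise linear function $\chi$ on $[0,1]$. We denote its breakpoints by $0=q_0<\dots<q_k=1$ and its slope on $[q_{j-1},q_j]$ by $-m_j$, so that $0\le m_1\le\dots\le m_k$.

Given $f:\mathbb F\to\mathbb R$ and variances $v_1,\dots,v_k$, put $f_k=f$ and

$$
f_{j-1}(x)=\frac1{m_j}\log\mathbb E\exp\big(m_jf_j(x+\sqrt{v_j}\,Z)\big). \tag{2}
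$$

For $m_j=0$, the right side means $\mathbb Ef_j(x+\sqrt{v_j}Z)$. The number $f_0(0)$ may be $+\infty$. We denote it by

- $\mathcal R_\chi[f]$ when $v_j=\alpha\int_{q_{j-1}}^{q_j}\chi^{-2}\,dq$, and by
- $\mathcal R^\circ_\chi[f]$ when $v_j=q_j-q_{j-1}$.

A *potential* is a continuous function $\psi:\mathbb F\to\mathbb R$ with $\psi(\sigma)=o(|\sigma|^2)$ at infinity. For $b>0$, let

$$
\psi^b(x)=\max_\sigma\Big\{x\cdot\sigma+\psi(\sigma)-\frac b2|\sigma|^2\Big\}.
$$

**Definition 3 (Variational functional).** For a potential $\psi$, a profile $\chi$ and $b>0$, set

$$
\mathcal P(\psi;\chi,b)=\mathcal R_\chi[\psi^b]+\frac d2\Big(b-\frac\alpha{\chi(1)}-\alpha\int_0^1\frac{dq}{\chi(q)}\Big),\qquad
\mathcal P_\rho(\psi)=\inf_{\chi,b}\mathcal P(\psi;\chi,b).
$$

Two potentials govern the democracy constants:

- $\psi_-(\sigma)=-|\sigma|$, for which $\psi_-^b(x)=(|x|-1)_+^2/(2b)$;
- $\psi_+(\sigma)=|\sigma|$, for which $\psi_+^b(x)=(|x|+1)^2/(2b)$.

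Taking $\chi$ to be a large constant and $b=\alpha/\chi$ shows that $\mathcal P_\rho(\psi_-)<0$.

## 4. Main Results

### 4.1 Democracy Constants of Haar Frames

**Theorem 2 (Exact democracy constants).** *For Haar frames and every $\rho\in(0,1)$,*

$$
K_{\rm u}\to\frac{\sqrt d}{-\mathcal P_\rho(\psi_-)}\qquad\text{and}\qquad K_{\rm l}\to\frac{\sqrt d}{\mathcal P_\rho(\psi_+)}.
$$

The first limit is the exact constant in Kashin's theorem for random subspaces. Each pair $(\chi,b)$ with $\mathcal P(\psi_-;\chi,b)<0$ gives an upper bound on it through finitely many Gaussian integrals, and these bounds come arbitrarily close to the limit.

By Lemma 1, Theorem 2 is a special case of the following result (see Appendices A–D for the proof).

**Theorem 3 (Separable maxima).** *For every potential $\psi$,*

$$
\max_{\mathbf u\in W\cap\mathbb S_N}\frac1N\sum_{i=1}^N\psi(u_i)\to\mathcal P_\rho(\psi).
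$$

The choice $\psi(\sigma)=-|\sigma|^p$ gives the radius of a random section of the $\ell_p$-ball for every $0<p<2$.

### 4.2 All Coordinate Distributions

Let $\mathcal K$ be the set of probability measures on $\mathbb F$ with second moment at most $d$. It is compact in the Wasserstein metric $W_1$. Write $\mu_{\mathbf u}=N^{-1}\sum_i\delta_{u_i}$ and

$$
\mathcal M_\rho=\Big\{\mu\in\mathcal K:\int\psi\,d\mu\le\mathcal P_\rho(\psi)\text{ for every potential }\psi\Big\}.
$$

The next result is proved in Appendix D.

**Theorem 4 (Limit set).** *The set $\{\mu_{\mathbf u}:\mathbf u\in W\cap\mathbb S_N\}$ converges to the compact convex set $\mathcal M_\rho$ in the Hausdorff distance induced by $W_1$.*

Let $Q_\mu$ be the quantile function of $|\sigma|$ under $\mu$. For $\mu\ne\delta_0$, define $\omega(\mu)$ by $\int_{1-\omega(\mu)}^1Q_\mu=\frac12\int_0^1Q_\mu$.

**Corollary 5 (Uncertainty principle and strong threshold).**

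*(a) Fix $\delta\in(0,1)$. For a Haar frame, let $\eta$ be the least constant such that $\|\mathbf D\mathbf x\|_2\le\eta\|\mathbf x\|_2$ for all $\delta N$-sparse $\mathbf x$. Then*

$$
\eta^2\to1-\frac1d\min_{\mu\in\mathcal M_\rho}\int_0^{1-\delta}Q_\mu^2 .
$$

*(b) Let $k^*$ be the largest $k$ such that basis pursuit with an $(N-M)\times N$ Gaussian matrix recovers every $k$-sparse vector. Then $k^*/N\to\min_{\mu\in\mathcal M_\rho}\omega(\mu)$.*

*Proof.* By duality, $\eta$ is the maximum of $\|\mathbf u_S\|_2/\|\mathbf u\|_2$ over $\mathbf u\in W\setminus\{0\}$ and $|S|\le\delta N$.

The kernel of the matrix in (b) has the same law as $W$. By the null space property [25, Ch. 4], recovery holds exactly when $k/N<\omega(\mu_{\mathbf u})$ for all $\mathbf u\in W\cap\mathbb S_N$.

The map $\mu\mapsto Q_\mu$ is Lipschitz into $L^1$, and $Q_\mu\le\sqrt{d/\delta}$ on $[0,1-\delta]$. Hence both functionals are continuous on $\mathcal K\setminus\{\delta_0\}$. Finally, $\delta_0\notin\mathcal M_\rho$ because $\mathcal P_\rho(\psi_-)<0$. Theorem 4 now applies. ∎

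### 4.3 Comparison with Gordon's Bound

For $\mathbb F=\mathbb R$, constant profiles give

$$
\lim\frac1{K_{\rm u}}\ \ge\ \max_{t>0}\Big\{t\sqrt\alpha-\big(\mathbb E(t|Z|-1)_+^2\big)^{1/2}\Big\}. \tag{3}
$$

This is the bound obtained from the escape theorem [6]. Nonconstant profiles always improve it (see Appendix E for the proof).

**Proposition 6.** *Inequality (3) is strict for every $\rho\in(0,1)$.*

### 4.4 Democracy Constants of Gaussian Frames

For $L>0$, let $\psi_{[L]}(x)=\max_\sigma\{\psi(\sigma)-|\sigma-x|^2/(2L)\}$. Define

$$
\mathcal G_\rho(\psi)=\inf_\chi\Big\{\mathcal R^\circ_\chi[\psi_{[\chi(1)]}]+\frac{d\rho}2\int_0^1\frac{dq}{\chi(q)}\Big\}.
$$

The following result is proved in Appendix F.

**Theorem 7 (Gaussian frames).** *For Gaussian frames and every $\rho\in(0,1)$,*

$$
K_{\rm u}\to\frac{\sqrt d}{-\mathcal G_\rho(\psi_-)}\qquad\text{and}\qquad K_{\rm l}\to\frac{\sqrt d}{\mathcal G_\rho(\psi_+)}.
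$$

*Moreover, $\mathcal P_\rho(\psi_-)\le\mathcal G_\rho(\psi_-)/\sqrt{1-\rho}<0$.*

Thus the limit of $K_{\rm u}$ for Haar frames is at most $\sqrt{1-\rho}$ times its limit for Gaussian frames. The advantage of Parseval frames that [1] observed for random signals therefore persists for worst-case signals.

## 5. Conclusions

The democracy constants of Haar and Gaussian frames have deterministic limits at every redundancy, given by Theorems 2 and 7. Theorem 4 extends the answer to every continuous functional of the coordinate distribution.

We have not evaluated the infima numerically or determined the shape of the optimal profile. The results do not cover subsampled Fourier frames. We also do not know whether some other Parseval frame has a smaller limiting $K_{\rm u}$ than the Haar frame.

## Appendix A. Preliminaries

For Theorem 7, we need a version of Theorem 3 in which the potential acts on a random fraction $\theta\in(0,1]$ of the coordinates. Let $s,s_1,s_2,\dots$ be independent Bernoulli($\theta$) labels. Define $\mathcal P^\theta$ and $\mathcal P^\theta_\rho$ by replacing $\mathcal R_\chi[\psi^b]$ in Definition 3 with $\mathbb E_s\mathcal R_\chi[(s\psi)^b]$. We prove that

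$$
\max_{\mathbf u\in W\cap\mathbb S_N}\frac1N\sum_is_i\psi(u_i)\to\mathcal P^\theta_\rho(\psi). \tag{4}
$$

Theorem 3 is the case $\theta=1$.

### A.1 Properties of the Functional

**(P1) Scaling.** For $\tau>0$, we have $\mathcal P^\theta(\tau\psi;\chi/\tau,\tau b)=\tau\mathcal P^\theta(\psi;\chi,b)$.

**(P2) Approximation.** Suppose that $|\psi-\psi'|\le\epsilon(1+|\sigma|^2)$. Replacing $b$ by $b+2\epsilon$ shows that the right sides of (4) for $\psi$ and $\psi'$ differ by at most $(1+d)\epsilon$. The same holds for the left sides. It therefore suffices to prove (4) for $\psi\in C_c^\infty$.

**(P3) Monotonicity.** Let $f$ be convex. Hölder's inequality shows that every $f_j$ in (2) is convex. By Jensen's inequality, $f_0(0)$ is then nondecreasing in every $m_j$ and $v_j$. Inserting breakpoints does not change it. Hence $\mathcal R_\chi[f]\ge\mathcal R_{\bar\chi}[f]$ whenever $\chi\le\bar\chi$ and $|\chi'|\ge|\bar\chi'|$.

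**(P4) Completing the square.** Put $b_0=b-\alpha/\chi(1)$ and $c(q)=b_0+\alpha/\chi(q)$. Then $c(1)=b$ and $c(q_{j-1})=c(q_j)-m_jv_j$. If $c(0)\le0$, one of the Gaussian integrals in $\mathcal R_\chi[0^b]$ diverges.

If $c(0)>0$, define

$$
\tilde\chi=1/c,\qquad d\tilde q=\alpha\chi^{-2}\tilde\chi^2\,dq=\alpha^{-1}(1-b_0\tilde\chi)^2\,dq,\qquad Q=\int_0^1d\tilde q .
$$

As a function of $\tilde q$, $\tilde\chi$ is a profile on $[0,Q]$ with the same slopes $-m_j$. We claim that

$$
\mathcal R_\chi[\psi^b]=\mathcal R^\circ_{\tilde\chi}[\psi_{[\tilde\chi(Q)]}]+\frac d2\int_0^Q\frac{d\tilde q}{\tilde\chi}. \tag{5}
$$

Indeed, $\psi^b(x)=|x|^2/(2b)+\psi_{[1/b]}(x/b)$. Tilt the $j$th Gaussian step by $\exp(m_j|x|^2/(2c(q_j)))$. The variable $x/c$ then makes a centered step of variance $v_j/(c(q_j)c(q_{j-1}))$, which is the increment of $\tilde q$. The normalizing constants sum to the last term in (5).

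In particular, for bounded $\psi$ the functional is finite exactly when $c(0)>0$, and it is continuous in the slopes there.

### A.2 A Model with Soft Equations

Fix $\boldsymbol\phi\in C_c^\infty(\mathbb F,\mathbb R^{n_0})$, a smooth function $\Psi:\mathbb R^{n_0}\to\mathbb R$, and $\beta>0$. Set

$$
\mathbf T(\mathbf u)=\frac1N\sum_is_i\boldsymbol\phi(u_i),\qquad
\mathbf U(\mathbf u)=\frac1N\sum_is_i(u_i\cdot\nabla)\boldsymbol\phi(u_i),\qquad
y_r(\mathbf u)=\frac{\mathbf g_r^H\mathbf u}{\sqrt{dN}},
$$

where the $\mathbf g_r$ are independent standard Gaussian vectors. With an independent $J\sim\operatorname{Poisson}(\alpha N)$, define

$$
H_N(\mathbf u)=N\Psi(\mathbf T(\mathbf u))-\frac\beta2\sum_{r\le J}|y_r(\mathbf u)|^2,\qquad
F_N(\Psi,\beta)=\frac1N\mathbb E\log\int e^{H_N}d\nu_N .
$$

Brackets $\langle\cdot\rangle$ denote averages over independent samples $\mathbf u^1,\mathbf u^2,\dots$, called replicas, from the random measure under discussion. Their overlaps are defined by $R_{ll'}+\mathrm iI_{ll'}=(\mathbf u^l)^H\mathbf u^{l'}/(dN)$. Probabilities involving replicas refer to $\mathbb E\langle\cdot\rangle$.

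For a distribution function $\zeta$ and a positive function $\chi$, write

$$
\chi_\zeta(q)=\frac1\beta+\int_q^1\zeta,\qquad\vartheta_\chi(q)=\int_0^{\max(q,0)}\chi^{-2}.
$$

### A.3 Results Taken from the Literature

Let $0<m_1<\dots<m_k<1$ and $0=q_0<\dots<q_k=1$. Ruelle's cascade is a family of random probability weights $(w_a)_{a\in\mathbb N^k}$. Its overlap is $\bar R(a,a')=q_j$, where $j$ is the length of the common prefix of $a$ and $a'$.

Attach independent standard Gaussian vectors, called marks, to the nonempty prefixes. Let $X(a)$ be a fixed function of the $k$ marks along $a$, with $\mathbb E(|X|+e^X)<\infty$. Put $X_k=X$ and $X_{j-1}=m_j^{-1}\log\mathbb E_je^{m_jX_j}$, where $\mathbb E_j$ averages the $j$th mark.

**(C1)** [19, §2.3]. The variable $\log\sum_aw_ae^{X(a)}$ has mean $X_0$. Its variance is bounded in terms of the $m_j$ alone. (With unnormalized weights $\tilde w_a$, the sums $\sum\tilde w_ae^{X(a)}$ and $e^{X_0}\sum\tilde w_a$ have the same law.)

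**(C2)** [26]. Sample $a^1,a^2$ from weights proportional to $w_ae^{X(a)}$, and average over all randomness.

- The distribution function of $\bar R(a^1,a^2)$ equals $m_j$ on $[q_{j-1},q_j)$.
- Along $a^1$, the $j$th mark has conditional density $e^{m_j(X_j-X_{j-1})}$ relative to the Gaussian law.
- Given $\bar R=q_j$, both sequences of marks have this law. They agree through step $j$ and are conditionally independent afterwards.

**(C3)** [18], [19, §§2.4–2.5]. Let $(R_{ll'})$ be a random positive semidefinite array with unit diagonal, whose law is invariant under finite permutations. Suppose that it satisfies the Ghirlanda–Guerra identities: given $(R_{ll'})_{l,l'\le n}$, the law of $R_{1,n+1}$ is

$$
\frac1n\Big(\operatorname{Law}(R_{12})+\sum_{l=2}^n\delta_{R_{1l}}\Big). \tag{6}
$$

Then $R_{12}\ge0$ and $R_{23}\ge\min(R_{12},R_{13})$ almost surely. Moreover, the array is the limit in law of the overlap arrays of any sequence of cascades whose overlap laws converge weakly to that of $R_{12}$.

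We also use an elementary continuity principle.

**(C4)** Suppose that random functions $X(\mathbf u)$ and $Y(\mathbf u^1,\mathbf u^2)$ are bounded in $L^2(\mathbb E\langle\cdot\rangle)$, and that their values on the replicas converge jointly in law. Then $(\langle X\rangle,\langle Y\rangle)$ converges in law, and the limit depends only on that joint limit law. Indeed, averages over $n$ disjoint pairs of replicas approximate both brackets to within $C/\sqrt n$ in $L^2$.

### A.4 Perturbation

Let $\xi_p$, $p\ge1$, be independent centered Gaussian fields on $\mathbb S_N$ with covariances $R_{12}^p$. List the fields $N^{3/8}2^{-p}\xi_p$ and the coordinates of $N^{3/4}\mathbf T$ and $N^{3/4}\mathbf U$ as $Y_1,Y_2,\dots$. Put $\Pi_N=\sum_i\gamma_iY_i$, where the parameters $\gamma_i$ are independent and uniform on $[1,2]$.

Expectations $\mathbb E$ are taken at fixed $\boldsymbol\gamma$. By Jensen's inequality, adding $\Pi_N$ changes $F_N$ by $O(N^{-1/4})$.

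The next lemma is standard [19, §3.2]. It applies to the Gibbs measure of $H_N+\Pi_N$, and also to the measure defined by (8) below at any fixed $t$.

**Lemma 8.** *There are parameter sets $\Gamma_N$, of probability tending to one, with the following property. For any sequence $\boldsymbol\gamma\in\Gamma_N$, the vectors $\mathbf T$ and $\mathbf U$ differ from their means by $o(1)$ in probability. Moreover, every subsequential limit of the array $(R,I)$ satisfies (6), even when the conditioning includes $(I_{ll'})_{l,l'\le n}$.*

*Proof.* Let $A$ be the logarithm of the partition function. We first show that $\operatorname{Var}A\le CN$ uniformly over $\gamma_i\in[0,3]$. By the Efron–Stein inequality, we can treat the independent sources of randomness separately.

- A new equation $y$ changes $A$ by at most $\frac\beta2\langle|y|^2\rangle$. The Poincaré inequality for Poisson processes therefore gives a contribution of $O(N)$.
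- Each label changes $A$ by $O(1)$, so the labels contribute $O(N)$.
- The fields $\xi_p$ contribute $O(N^{3/4})$, by Gaussian concentration.
- The cascade and its marks, if present, contribute $O(1)$ by (C1).

As a function of one parameter $\gamma_i$, the quantity $A$ is convex and $A'=\langle Y_i\rangle$. We have $|\mathbb EA'|\le CN^{3/4}$, by Gaussian integration by parts or by boundedness of $\mathbf T$ and $\mathbf U$. Hence

$$
\int_1^2\mathbb E\langle(Y_i-\langle Y_i\rangle)^2\rangle\,d\gamma_i=\int_1^2\mathbb EA''\,d\gamma_i\le CN^{3/4}.
$$

Bounding $A'$ by difference quotients of step $\epsilon=N^{-1/8}$ gives

$$
\int_1^2\mathbb E|A'-\mathbb EA'|\,d\gamma_i\le C\big(\epsilon N^{3/4}+\sqrt N/\epsilon\big)=O(N^{5/8}).
$$

By Markov's inequality and a diagonal argument, we can choose $\Gamma_N$ on which $\mathbb E\langle|Y_i-\mathbb E\langle Y_i\rangle|\rangle=o(N^{3/4})$ for each $i$. This proves the concentration of $\mathbf T$ and $\mathbf U$.

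For a bounded function $f$ of $n$ replicas, Gaussian integration by parts in $\mathbb E\langle f\,\xi_p(\mathbf u^1)\rangle$ now gives

$$
n\,\mathbb E\langle fR_{1,n+1}^p\rangle-\mathbb E\langle f\rangle\,\mathbb E\langle R_{12}^p\rangle-\sum_{l=2}^n\mathbb E\langle fR_{1l}^p\rangle\to0 .
$$

These relations, for all $p$ and $f$, give (6). ∎

### A.5 The Effect of One Equation

**Lemma 9.** *Take $\boldsymbol\gamma\in\Gamma_N$ and a subsequence along which $(R,I)$ converges in law. Let $\zeta$ be the limiting distribution function of $R_{12}$, and put $\chi=\chi_\zeta$. Then:*

*(a) $I_{12}\to0$.*

*(b) For a new independent equation $y$,*

$$
\mathbb E\log\langle e^{-\beta|y|^2/2}\rangle\to-\frac d2\int_0^1\frac{dq}\chi .
$$

*(c) For the Gibbs measure of $H_N+\Pi_N$ and all $l,l'$, including $l=l'$,*

$$
\hat R_{ll'}:=\frac{\beta^2}{dN}\sum_{r\le J}y_r(\mathbf u^l)\overline{y_r(\mathbf u^{l'})}=\alpha\vartheta_\chi(R_{ll'})+o(1).
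$$

*Proof of (a).* This is a simple form of overlap symmetry for vector spins [27], and it is needed only for $\mathbb F=\mathbb C$. Work with the limiting array, and round $R$ down to multiples of $\epsilon$ to obtain $\tilde R$.

By ultrametricity, any two events of the form $\{\tilde R_{l,n+1}\ge q\}$, $l\le n$, are nested or disjoint, as determined by $(\tilde R_{ll'})_{l,l'\le n}$. Their conditional probabilities therefore determine the conditional law of $(\tilde R_{l,n+1})_{l\le n}$. By (6), this law depends on the first $n$ replicas only through $\tilde R$. By induction, $I_{12}$ is conditionally independent of the array $\tilde R$ given $\tilde R_{12}$.

Fix $q$ with $\mathbb P(\tilde R_{12}=q)>0$. Let $B_n$ be the event that $\tilde R_{ll'}=q$ for all $l<l'\le n$. Equation (6) and ultrametricity give

$$
\mathbb P(B_{n+1}\mid B_n)\ge1-\tfrac1n\mathbb P(\tilde R_{12}<q)-\mathbb P(\tilde R_{12}>q)>0 .
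$$

Represent $(R+\mathrm iI)_{l,l'\le n}$ as the Gram matrix of unit vectors $\mathbf e_l$, and let $\mathbf e$ be their mean. On $B_n$, the real Gram matrix of the vectors $\mathbf e_l-\mathbf e$ has norm at most $1+n\epsilon$. Since

$$
I_{ll'}=(\mathrm i\mathbf e_l)\cdot(\mathbf e_{l'}-\mathbf e)+(\mathrm i(\mathbf e_l-\mathbf e))\cdot\mathbf e,
$$

we get $\sum_{l,l'}I_{ll'}^2\le4n(1+n\epsilon)$. By exchangeability,

$$
\mathbb E[I_{12}^2\mid\tilde R_{12}=q]=\mathbb E[I_{12}^2\mid B_n]\le\frac{4(1+n\epsilon)}{n-1}.
$$

Let $n\to\infty$ and then $\epsilon\to0$.

*Proof of (b).* Consider first a cascade with overlap distribution function $\zeta$. Let $y(a)=x_k$, where $x_0=0$ and $x_j-x_{j-1}$ is $\sqrt{q_j-q_{j-1}}$ times the $j$th mark. For $X=-\beta|y|^2/2$, Gaussian integration gives

$$
X_j=-\frac{|x_j|^2}{2\chi(q_j)}-\frac d2\int_{q_j}^1\frac{dq}\chi . \tag{7}
$$

Thus (C1) gives the claimed value for cascades.

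In general, (a) and (C3) show that $(y(\mathbf u^l))_l$ has the same limit law as the corresponding sequence for approximating cascades. Apply (C4). The bound $|\log\langle e^{-\beta|y|^2/2}\rangle|\le\frac\beta2\langle|y|^2\rangle$ supplies uniform integrability.

*Proof of (c).* For two replicas, put

$$
V(y)=\frac{\beta^2}dy(\mathbf u^1)\overline{y(\mathbf u^2)}-\vartheta_\chi(R_{12}).
$$

Let $y,y'$ be two new equations, and write $S=|y|^2+|y'|^2$ and $E=e^{-\beta S/2}$. Mecke's formula for Poisson processes gives

$$
\mathbb E\Big\langle\Big|\frac1N\sum_{r\le J}V(y_r)\Big|^2\Big\rangle
=\alpha^2\,\mathbb E\frac{\langle V(y)\overline{V(y')}E(\mathbf u^1)E(\mathbf u^2)\rangle}{\langle E\rangle^2}+O(1/N).
$$

Since $E$ decreases in $S$, we have $\langle S^2E\rangle\le\langle S^2\rangle\langle E\rangle$. The ratio is therefore at most $C(1+\langle S^2\rangle)$ in absolute value, and so it is uniformly integrable. The same argument bounds the diagonal terms by $O(1/N)$. By (C3) and (C4), it suffices to show that the ratio has mean zero for cascades.

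Apply (C2) with $X=-\beta S/2$. The recursion splits into two copies of (7), so the marks of $y$ and $y'$ are independent given $\bar R$. Under the tilted law, $x_j/\chi(q_j)$ is a centered Gaussian random walk. Its steps have variance

$$
\frac{q_j-q_{j-1}}{\chi(q_j)\chi(q_{j-1})}=\int_{q_{j-1}}^{q_j}\chi^{-2}
$$

in each real coordinate, and its endpoint is $\beta y$. Hence $V(y)$ and $V(y')$ are conditionally independent and centered given $\bar R$.

The functions $\vartheta_\chi$ of the approximating cascades converge uniformly, and $J/N\to\alpha$. This proves (c) for $l\ne l'$. The same argument with one replica proves it for $l=l'$. ∎

## Appendix B. The Upper Bound

**Proposition 10.** *Let $n_0=1$, $\phi=\psi$ and $\Psi(z)=z$. For $b>0$ and a profile $\chi$ with $0<m_1<\dots<m_k<1$,*

$$
\limsup F_N(\Psi,\beta)\le\mathcal P^\theta(\psi;\chi,b)+\frac{d\alpha}{2\beta}\vartheta_\chi(1).
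$$

*Proof.* Take the cascade with parameters $(m_j,q_j)$. Use its marks to build $\mathbf h^a\in\mathbb F^N$ whose real coordinates are independent fields with covariance $\alpha\vartheta_\chi(\bar R)$. With $J_t\sim\operatorname{Poisson}(t\alpha N)$, set

$$
\varphi(t)=\frac1N\mathbb E\log\sum_aw_a\int\exp\Big(\sum_is_i\psi(u_i)-\frac\beta2\sum_{r\le J_t}|y_r|^2+\sqrt{1-t}\,\mathbf h^a\cdot\mathbf u+\Pi_N\Big)d\nu_N . \tag{8}
$$

Then $\varphi(1)=F_N+o(1)$. On the sphere,

$$
\sum_is_i\psi(u_i)+\mathbf h^a\cdot\mathbf u\le\frac{dbN}2+\sum_i(s_i\psi)^b(h_i^a).
$$

Thus (C1) gives

$$
\varphi(0)\le\mathbb E_s\mathcal R_\chi[(s\psi)^b]+\frac{db}2+o(1). \tag{9}
$$

Differentiating the Poisson law and integrating by parts in $\mathbf h^a$, we find

$$
\varphi'(t)=\alpha\,\mathbb E\log\langle e^{-\beta|y|^2/2}\rangle-\frac{d\alpha}2\int_0^1\frac{\mathbb E\langle1-R_{12}\mathbf 1\{\bar R>q\}\rangle}{\chi(q)^2}\,dq .
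$$

Let $\zeta$ be the distribution function of $R_{12}$ at the current values of $N$, $t$ and $\boldsymbol\gamma$. By Lemma 9(b) and a subsequence argument, the first term is $-\frac{d\alpha}2\int_0^11/\chi_\zeta+o(1)$, uniformly on $\Gamma_N$.

For the second term, use $R_{12}\mathbf 1\{\bar R>q\}\le(R_{12}-q)_++q\mathbf 1\{\bar R>q\}$. We have

$$
\mathbb E\langle(R_{12}-q)_+\rangle=1-q-\int_q^1\zeta,\qquad\mathbb P(\bar R>q)=1+\chi'(q),
$$

where the second identity holds for almost every $q$ by (C2). Therefore

$$
\mathbb E\langle1-R_{12}\mathbf 1\{\bar R>q\}\rangle\ge\chi_\zeta(q)-\frac1\beta-q\chi'(q).
$$

It follows that

$$
\varphi'(t)\le-\frac{d\alpha}2\int_0^1\Big(\frac1{\chi_\zeta}+\frac{\chi_\zeta}{\chi^2}-\frac{q\chi'}{\chi^2}-\frac1{\beta\chi^2}\Big)dq+o(1).
$$

The first two terms of the integrand sum to at least $2/\chi$, whatever $\zeta$ is. Also, $-\int_0^1q\chi'\chi^{-2}=1/\chi(1)-\int_0^11/\chi$. Hence, on $\Gamma_N$,

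$$
\varphi'(t)\le-\frac{d\alpha}2\Big(\frac1{\chi(1)}+\int_0^1\frac{dq}\chi-\frac{\vartheta_\chi(1)}\beta\Big)+o(1).
$$

The derivative is bounded uniformly in $N$, $t$ and $\boldsymbol\gamma$. Average over $\boldsymbol\gamma$, integrate over $t$, and add (9). ∎

## Appendix C. The Lower Bound

For $\mathbf z\in\mathbb R^{n_0}$, put

$$
\psi_{\mathbf z}=\nabla\Psi(\mathbf z)\cdot\boldsymbol\phi,\qquad\kappa_{\mathbf z}=\Psi(\mathbf z)-\mathbf z\cdot\nabla\Psi(\mathbf z).
$$

Let $\Lambda$ bound $\|\nabla\Psi\|_2$ on the ball of radius $\sup\|\boldsymbol\phi\|_2$.

**Proposition 11.** *With a constant $C$ that depends only on $\boldsymbol\phi$,*

$$
\liminf F_N(\Psi,\beta)\ge\inf_{\mathbf z}\big\{\kappa_{\mathbf z}+\mathcal P^\theta_\rho(\psi_{\mathbf z})\big\}-C\log(2+\beta+\Lambda).
$$

### C.1 Adding a Coordinate

Let $A_N=\mathbb E\log\int e^{H_N+\Pi_N}d\nu_N$, with the same $\boldsymbol\gamma$ for all $N$. Then

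$$
\liminf F_N\ge\ell:=\liminf\mathbb E_{\boldsymbol\gamma}(A_{N+1}-A_N).
$$

Parametrize $\mathbb S_{N+1}$ by

$$
\tilde{\mathbf u}=\Big(\sqrt{1+\tfrac{d-|\sigma|^2}{dN}}\;\mathbf u,\ \sigma\Big),\qquad\mathbf u\in\mathbb S_N .
$$

Under $\nu_{N+1}$, the variables $\mathbf u$ and $\sigma$ are independent. The first has law $\nu_N$. The second has a density $p_N$ that converges locally uniformly to the standard Gaussian density.

Fix $L\ge1$ and restrict the integral to $|\sigma|\le L$. On this set, the covariances of the Gaussian parts of $\Pi_{N+1}(\tilde{\mathbf u})$ and $\Pi_N(\mathbf u)$ differ by $O(N^{-1/4})$. Their remaining parts differ pointwise by $O(N^{-1/4})$. Gaussian interpolation therefore lets us replace one perturbation by the other. Uniformly in $\boldsymbol\gamma$,

$$
A_{N+1}-A_N\ge\mathbb E\log\langle X_N\rangle-o(1),\qquad
X_N(\mathbf u)=\int_{|\sigma|\le L}e^{H_{N+1}(\tilde{\mathbf u})-H_N(\mathbf u)}p_N(\sigma)\,d\sigma, \tag{10}
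$$

where the brackets refer to $H_N+\Pi_N$.

Couple the two systems as follows. The larger one has a new label $s$, a new Gaussian entry $g_r$ in each equation, and $J'\sim\operatorname{Poisson}(\alpha)$ new equations. Then

$$
y_r(\tilde{\mathbf u})=\sqrt{1-\tfrac{|\sigma|^2}{d(N+1)}}\;y_r(\mathbf u)+\frac{\bar g_r\sigma}{\sqrt{d(N+1)}}.
$$

Put $h(\mathbf u)=-\beta(dN)^{-1/2}\sum_{r\le J}g_ry_r(\mathbf u)$. Given the smaller system, $h$ is a centered Gaussian field with covariance $\hat R$. In the complex case, $\hat R_{ll'}$ acts on $\mathbb R^2$ by multiplication.

Expand the squares, apply Taylor's formula to $\boldsymbol\phi$ and $\Psi$, and use $N^{-1}\sum_{r\le J}|g_r|^2\to d\alpha$. This gives

$$
\begin{aligned}
H_{N+1}(\tilde{\mathbf u})-H_N(\mathbf u)={}&\kappa_{\mathbf T}+s\psi_{\mathbf T}(\sigma)+\frac{d-|\sigma|^2}{2d}\nabla\Psi(\mathbf T)\cdot\mathbf U+h(\mathbf u)\cdot\sigma\\
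&+\frac{|\sigma|^2}2\Big(\frac{\hat R_{11}}\beta-\alpha\beta\Big)-\frac\beta2\sum_{J<r\le J+J'}|y_r(\mathbf u)|^2+o(1).
\end{aligned} \tag{11}
$$

The error tends to zero in probability, uniformly over $|\sigma|\le L$.

We have $\hat R_{11}\le\beta^2\|\mathbf G\|^2/(dN)$, where $\mathbf G$ has rows $\mathbf g_r^H$, $r\le J$. Every fixed exponential moment of $\|\mathbf G\|^2/N$ is bounded for large $N$. It follows from the exact expansion that $X_N$ and $\log X_N$ are bounded in $L^2(\mathbb E\langle\cdot\rangle)$. Since $\langle\log X_N\rangle\le\log\langle X_N\rangle\le\langle X_N\rangle$, the variables $\log\langle X_N\rangle$ are uniformly integrable. In particular, the increments in (10) are bounded below uniformly in $\boldsymbol\gamma$.

### C.2 Passing to the Limit

This uniform lower bound allows us to choose a subsequence, and parameters $\boldsymbol\gamma\in\Gamma_N$, such that $A_{N+1}-A_N\le\ell+o(1)$. Pass to a further subsequence along which the overlap array converges in law, $\mathbf T\to\mathbf z$, and $\mathbf U\to\mathbf z'$. These choices do not depend on $L$.

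With $\zeta$ and $\chi=\chi_\zeta$ as in Lemma 9, put

$$
b_1=\frac{\nabla\Psi(\mathbf z)\cdot\mathbf z'}d,\qquad
b=1+b_1+\alpha\beta-\frac{\alpha\vartheta_\chi(1)}\beta, \tag{12}
$$

$$
f_{s,L}(x)=\log\int_{|\sigma|\le L}\exp\Big(x\cdot\sigma+s\psi_{\mathbf z}(\sigma)-\frac b2|\sigma|^2\Big)d\sigma .
$$

Let $\zeta_n$ be overlap distribution functions of cascades that converge weakly to $\zeta$, and write $\chi_n=\chi_{\zeta_n}$. By Lemma 9 and (C3), the fields in (11), evaluated on the replicas, have the same limit law as independent cascade fields. The field $h$ corresponds to covariance $\alpha\vartheta_{\chi_n}(\bar R)$, and each new equation corresponds to covariance $\bar R$.

The recursion in (C1) is additive over independent fields. Hence (C4), (7) and (10) give

$$
\ell\ge\kappa_{\mathbf z}+\frac{db_1}2-\frac d2\log2\pi-\frac{d\alpha}2\int_0^1\frac{dq}\chi+\lim_n\mathbb E_s\mathcal R_{\chi_n}[f_{s,L}]. \tag{13}
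$$

It remains to remove the cutoff $L$. Fix $\epsilon>0$. Choose a nondecreasing step function $0\le\zeta_-\le\zeta$ on $[0,1)$ with $\sup\zeta_-<1$ and $\int_0^1(\zeta-\zeta_-)\le\epsilon$. Define the profile

$$
\bar\chi(q)=\frac1\beta+2\epsilon+\int_q^1\zeta_- .
$$

We may take $\zeta_n\ge\zeta_-$. For large $n$, we then have $\chi_n\le\bar\chi$ and $|\chi_n'|\ge|\bar\chi'|$. Since $f_{s,L}$ is convex, (P3) lets us replace the limit in (13) by $\mathbb E_s\mathcal R_{\bar\chi}[f_{s,L}]$.

Now let $L\to\infty$ by monotone convergence. As $\ell<\infty$, we must have $b>0$. The exponent in $f_{s,\infty}$ has Hessian at least $-(b+C\Lambda)\mathbf I$. Expanding it about its maximum gives

$$
f_{s,\infty}\ge(s\psi_{\mathbf z})^b+\frac d2\log\frac{2\pi}{b+C\Lambda}.
$$

By (12), we have $b_1\ge b-1-\alpha/\chi(1)$ and $b\le1+\beta+C\Lambda$. Moreover, $\bar\chi\to\chi$ uniformly as $\epsilon\to0$. Substituting into (13), we obtain

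$$
\ell\ge\kappa_{\mathbf z}+\mathcal P^\theta(\psi_{\mathbf z};\bar\chi,b)-C\log(2+\beta+\Lambda)-o_\epsilon(1).
$$

Bound $\mathcal P^\theta(\psi_{\mathbf z};\bar\chi,b)$ below by $\mathcal P^\theta_\rho(\psi_{\mathbf z})$, and let $\epsilon\to0$. This proves Proposition 11. ∎

## Appendix D. Proof of Theorems 3 and 4

### D.1 From Soft to Exact Equations

Realize $W$ as the kernel of the first $N-M$ equations, and let

$$
E_N=\max_{\mathbf u\in W\cap\mathbb S_N}\Psi(\mathbf T(\mathbf u)).
$$

One extra equation changes the logarithm of the partition function by at most $d\beta/2$ in $L^1$. Together with the variance bound in the proof of Lemma 8, this shows that the model with exactly $N-M$ equations satisfies $N^{-1}\log\int e^{H_N}d\nu_N=F_N+o(1)$ in probability.

With probability tending to one, all $N-M$ singular values of the matrix of equations lie between $c\sqrt N$ and $C\sqrt N$. Then $\sum_r|y_r(\mathbf u)|^2$ is comparable to $N\Delta^2$, where

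$$
\Delta=\operatorname{dist}(\mathbf u,W\cap\mathbb S_N)/\sqrt N .
$$

The function $\Psi\circ\mathbf T$ is $C/\sqrt N$-Lipschitz.

Replace $\Psi$ by $\tau\Psi$ and take $\beta=\tau^2$, where $\tau\ge2$. Everywhere on the sphere,

$$
H_N/N\le\tau E_N+C\tau\Delta-c\tau^2\Delta^2\le\tau E_N+C .
$$

Within distance $\sqrt N/\tau$ of a maximizer, $H_N/N\ge\tau E_N-C$. This neighborhood has measure at least $(C\tau)^{-dN}$. Therefore, with probability tending to one,

$$
\big|E_N-\tau^{-1}F_N(\tau\Psi,\tau^2)\big|\le C\,\frac{\log\tau}\tau, \tag{14}
$$

where $C$ does not depend on $\tau$.

Combine (14) with Proposition 11 and (P1), and take $\tau$ large. For every $\epsilon>0$, with probability tending to one,

$$
E_N\ge\inf_{\mathbf z}\big\{\kappa_{\mathbf z}+\mathcal P^\theta_\rho(\psi_{\mathbf z})\big\}-\epsilon . \tag{15}
$$

### D.2 Proof of (4)

By (P2), we may assume that $\psi\in C_c^\infty$. Take $\phi=\psi$ and $\Psi(z)=z$. Then (15) is the lower bound in (4).

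For the upper bound, fix $(\chi,b)$ with $\mathcal P^\theta(\psi;\chi,b)<\infty$. By (P4), we may assume that $0<m_1<\dots<m_k$. For $\tau>m_k$, Proposition 10 applies to $(\tau\psi,\chi/\tau,\tau b)$ and gives

$$
\limsup F_N(\tau\Psi,\tau^2)\le\tau\mathcal P^\theta(\psi;\chi,b)+\frac{d\alpha}2\vartheta_\chi(1).
$$

Use (14), let $\tau\to\infty$, and take the infimum over $(\chi,b)$. This proves (4), and with it Theorems 2 and 3. ∎

### D.3 Proof of Theorem 4

Take $\theta=1$. For every potential, $\mu\mapsto\int\psi\,d\mu$ is continuous and affine on $\mathcal K$. Hence $\mathcal M_\rho$ is compact and convex.

The measures in $\mathcal K$ at distance at least $\epsilon$ from $\mathcal M_\rho$ form a compact set. It is covered by finitely many open sets of the form $\{\int\psi\,d\mu>\mathcal P_\rho(\psi)+\epsilon'\}$ with $\epsilon'>0$. By Theorem 3, with probability tending to one, none of them contains $\mu_{\mathbf u}$ for any $\mathbf u\in W\cap\mathbb S_N$.

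Conversely, fix $\mu\in\mathcal M_\rho$ and $\boldsymbol\phi\in C_c^\infty$. Let $\mathbf z_\mu=\int\boldsymbol\phi\,d\mu$ and $\Psi(\mathbf z)=-\|\mathbf z-\mathbf z_\mu\|_2^2$. The definition of $\mathcal M_\rho$ and the concavity of $\Psi$ give

$$
\kappa_{\mathbf z}+\mathcal P_\rho(\psi_{\mathbf z})\ge\Psi(\mathbf z)+\nabla\Psi(\mathbf z)\cdot(\mathbf z_\mu-\mathbf z)\ge\Psi(\mathbf z_\mu)=0 .
$$

By (15), some $\mathbf u\in W\cap\mathbb S_N$ satisfies $\int\boldsymbol\phi\,d\mu_{\mathbf u}=\mathbf z_\mu+o(1)$. Functions in $C_c^\infty$ generate the topology of $\mathcal K$, so $\mu$ is approximated in $W_1$. Apply this to a finite net of $\mathcal M_\rho$. ∎

## Appendix E. Proof of Proposition 6

For the constant profile $\chi=\sqrt\alpha/t$,

$$
\mathcal P(\psi;\chi,b)=\mathbb E\psi^b(tZ)+\frac b2-t\sqrt\alpha .
$$

For $\psi=\psi_-$, minimizing over $b$ gives the negative of the expression in (3). The minimum over $(t,b)$ is attained in $(0,\infty)^2$; fix a minimizer.

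The maximizer in $\psi_-^b(tZ)$ is $\sigma_*=\operatorname{sign}(Z)(t|Z|-1)_+/b$. Stationarity in $b$ and $t$ gives $\mathbb E\sigma_*^2=1$ and $\mathbb EZ\sigma_*=\sqrt\alpha$. With $p=\mathbb P(\sigma_*\ne0)$, integration by parts also gives $\mathbb EZ\sigma_*=tp/b$. Therefore

$$
1=\mathbb E\sigma_*^2<\frac tb\,\mathbb EZ\sigma_*=\frac\alpha p,
$$

and so $p<\alpha$.

Suppose that equality holds in (3). By Theorems 3 and 4, some $\mu\in\mathcal M_\rho$ satisfies $\int\psi_-\,d\mu=\mathcal P(\psi_-;\chi,b)$. The nonnegative functional $\psi\mapsto\mathcal P(\psi;\chi,b)-\int\psi\,d\mu$ then vanishes at $\psi_-$. Differentiating it in directions from $C_c^\infty$ shows that $\mu$ is the law of $\sigma_*$. By Theorem 4, $W$ contains unit vectors at distance $o(1)$ from $pN$-sparse vectors.

Write $W=\ker\mathbf G$, where $\mathbf G$ has $N-M$ standard Gaussian rows. With probability tending to one, $\|\mathbf G\|\le3\sqrt N$. A union bound over supports and $\epsilon$-nets shows that the probability of

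$$
\|\mathbf G\|\le3\sqrt N\quad\text{and}\quad\|\mathbf G\mathbf v\|_2\le\epsilon\sqrt N\text{ for some $pN$-sparse unit vector }\mathbf v
$$

is at most $2^N(3/\epsilon)^{pN}(C\epsilon)^{N-M}$. Since $p<\alpha$, this tends to zero for a small fixed $\epsilon$, which is a contradiction. ∎

## Appendix F. Proof of Theorem 7

Let $\psi=\psi_\pm$, and let $\mathbf A$ be an $N\times M$ standard Gaussian matrix. By Lemma 1, it suffices to show that

$$
E_N^{\rm G}:=\max_{\|\mathbf z\|_2=1}\frac1N\sum_i\psi((\mathbf A\mathbf z)_i)\to\mathcal G_\rho(\psi).
$$

A large constant profile shows that $\mathcal G_\rho(\psi_-)<0$.

### F.1 Reduction to a Random Subspace

Fix a small $\theta$. Let $N'=\lceil N/\theta\rceil$, and let $W'$ be the range of an $N'\times M$ standard Gaussian matrix. With probability tending to one, the singular values of this matrix lie in $\sqrt{dN'}\,[1-2\sqrt\theta,1+2\sqrt\theta]$.

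Its labeled rows form a Gaussian matrix with $N+o(N)$ rows, which we couple with $\mathbf A$. Adding or removing $o(N)$ rows changes $E_N^{\rm G}$ by $o(1)$, by the Cauchy–Schwarz inequality. Since $\psi$ is homogeneous, (4) applied to $W'$ gives

$$
E_N^{\rm G}=\theta^{-1}\mathcal P^\theta_{\theta\rho}(\psi)+O(\sqrt\theta)+o(1). \tag{16}
$$

It remains to show that $\theta^{-1}\mathcal P^\theta_{\theta\rho}(\psi)\to\mathcal G_\rho(\psi)$ as $\theta\to0$.

### F.2 The Limit of the Functional

Here $\alpha=1-\theta\rho$. Use the variables of (P4). The identities $\alpha/\chi=1/\tilde\chi-b_0$ and $\alpha\,d\tilde q=(1-b_0\tilde\chi)^2dq$ turn (5) into

$$
\frac{\mathcal P^\theta(\psi;\chi,b)}\theta=\Big\{\mathcal R^\circ_{\tilde\chi}[\psi_{[\tilde\chi(Q)]}]+\frac{d\rho}2\int_0^Q\frac{d\tilde q}{\tilde\chi}\Big\}+\frac{d\,b_0^2}{2\theta}\int_0^1\tilde\chi\,dq . \tag{17}
$$

By homogeneity, the infimum of the expression in braces over profiles on $[0,Q]$ is $\sqrt Q\,\mathcal G_\rho(\psi)$.

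*Upper bound.* Choosing $b_0=0$ gives $Q=1/\alpha$ and allows every profile $\tilde\chi$. Hence

$$
\theta^{-1}\mathcal P^\theta_{\theta\rho}(\psi)\le\frac{\mathcal G_\rho(\psi)}{\sqrt{1-\theta\rho}}.
$$

This holds for every $\theta\in(0,1]$. The case $\theta=1$ is the last assertion of the theorem.

*Lower bound for $\psi_-$.* By (5), $\partial_b\mathcal R_\chi[0^b]=-dQ/2$. Also, $\mathcal R_\chi[\psi^b]$ is nonincreasing in $b$. Thus $\mathcal P^\theta$ decreases in $b$ as long as $(1-\theta)Q>1$. Since $Q$ decreases to zero as $b\to\infty$, we may restrict the infimum to $Q\le1/(1-\theta)$. As $\mathcal G_\rho(\psi_-)<0$, equation (17) gives

$$
\theta^{-1}\mathcal P^\theta_{\theta\rho}(\psi_-)\ge\frac{\mathcal G_\rho(\psi_-)}{\sqrt{1-\theta}}.
$$

*Lower bound for $\psi_+$.* Comparing $\psi_+$ with the linear potential $\Re\sigma$ shows that the first term in braces is at least $\tilde\chi(0)/2$. All terms in (17) are therefore nonnegative. Near-minimizers must satisfy $\tilde\chi\le C$ and $b_0^2\int_0^1\tilde\chi\,dq\le C\theta$. Hence $\int_0^1(b_0\tilde\chi)^2dq=O(\theta)$, and so $Q=1+O(\sqrt\theta)$. Equation (17) gives

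$$
\theta^{-1}\mathcal P^\theta_{\theta\rho}(\psi_+)\ge\big(1-O(\sqrt\theta)\big)\,\mathcal G_\rho(\psi_+).
$$

Letting $\theta\to0$ in (16) completes the proof. ∎
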